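# Weakly Coupled Deep Structured Teams with Moving Influence Factors: Riccati Inequality and Critical Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear quadratic deep structured team, agents interact through weighted averages of their states, called deep states. Sharing these averages is optimal when the weights (influence factors) are constant. We ask what survives when the weights move. We consider one weakly coupled population of $n$ agents with $d$-dimensional states, whose influence factors rotate in any non-anticipating manner at speed at most $\omega$. Under the usual definiteness conditions, a convex program whose size does not depend on $n$ gives linear deep-state sharing strategies and a bound on their risk-sensitive cost. If every class of features has multiplicity at least $d$, which is automatic for scalar agents, then even nonlinear centralized control cannot improve this bound. This holds exactly without noise, and up to $O(n^{-1/2})$ with noise. Without noise, deleting one positivity constraint gives the exact worst-case cost when the motion is known in advance. For time-invariant models, under a weaker multiplicity condition, a linear matrix inequality gives the exact speed at which mean-square stabilizability is lost. With a single feature and vector states, computing the worst-case cost is NP-hard.

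**Index Terms.** Large-scale systems, decentralized control, risk-sensitive control, robust control, linear matrix inequalities.

## I. Introduction

In many networks, the importance of an agent changes while the system runs. Distributors gain and lose market share, and generators take over load from one another. The rate of such changes can often be bounded when their direction cannot be forecast.

Arabneydi and Aghdam [1] introduced linear quadratic deep structured teams, extending the mean-field teams of [2]. Using a gauge transformation, they showed that an agent needs only its own state and the deep states to implement the centralized optimum. Gao and Mahajan [3] obtained a related decomposition for a fixed graph. In [1], the system matrices may depend on time, but the influence factors may not. In the neural network analogy of that paper, all layers use the same features.

Once the features move, the decomposition fails, because states that are invisible now enter the deep states later. The optimal centralized action then depends on averages that are not being shared. We show that, under a multiplicity condition, these missing averages are nevertheless worthless in the worst case.

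The closest results come from robust control. Sufficient matrix inequalities are known for identical subsystems with time-varying interconnections [4] and for rate-bounded parameters [5]. Exact conditions are known when the uncertainty is a dynamic operator [6], [7] or obeys integral constraints [8]. Here the uncertainty is a finite real matrix that is bounded at every instant, and our conditions are exact at every speed.

The proofs borrow three ideas. Passing to Gram matrices makes a problem exactly convex in high enough dimension, as in [9], [10]. Differential matrix inequalities are dual to covariance dynamics, as explained in [11]. Stochastic costates give lower bounds on control costs, as in [12]. The new steps are an inequality for moving frames that keeps its form under matrix inversion, and a random motion that realizes its dual solutions.

Section II defines moving influence factors, and Section III states the problems. Sections IV and V treat deep-state sharing and preview, and Section VI treats the infinite horizon. Examples and conclusions follow in Sections VII and VIII.

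### Notation

For matrices, $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$, $|X|$ is the Frobenius norm, $\|X\|$ is the operator norm, and $X^+$ is the pseudo-inverse. For symmetric $Q$, let $|X|_Q^2=\operatorname{Tr}(XQX^\top)$. The imaginary unit is $\mathrm i$. For $X,Y\succeq0$, let
$$\varphi(X,Y)=\operatorname{Tr}\big[(Y^{1/2}XY^{1/2})^{1/2}\big],$$
which is the sum of the singular values of $X^{1/2}Y^{1/2}$. Unmarked sums over $j$ and $k$ run from $0$ to $m$. Time arguments are often omitted.

## II. Moving Influence Factors

Features with the same coupling matrices form a *class*. Class $j\in\{1,\dots,m\}$ contains $n_j$ features. The remaining $n_0=n-n_1-\dots-n_m\ge1$ directions form class $0$. We call $n_j$ the *multiplicity* of class $j$.

**Definition 1.** A *motion of speed at most $\omega$* is a path of orthogonal $n\times n$ matrices $U_t=[U_t^0,\dots,U_t^m]$, with $U_t^j\in\mathbb R^{n\times n_j}$, such that
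$$\dot U_t=-U_t\Omega_t,\qquad \Omega_t^\top=-\Omega_t,\qquad \|\Omega_t\|\le\omega. \tag{1}$$
The influence factors of class $j\ge1$ are the entries of $\alpha_t^j=\sqrt n\,U_t^j$. Those of agent $i$ form the vector $\alpha_t^{i,j}\in\mathbb R^{n_j}$.

Thus the orthogonality condition of [1] holds at every time. An example is a system that is polynomial in a symmetric transformation, in the sense of [1], whose eigenvalues are fixed and whose eigenvectors move.

For symmetric $d\times d$ matrices $S=(S_0,\dots,S_m)$, let $D(S)$ be the skew-symmetric block matrix with blocks $D(S)_{jk}=S_j-S_k$. For every skew-symmetric $C$ of the same size,
$$\langle C,D(S)\rangle=2\sum_{j,k}\langle S_j,C_{jk}\rangle=-2\sum_{j,k}\langle S_k,C_{jk}\rangle. \tag{2}$$

**Lemma 1.** *Let $N$ be real symmetric with $N+\mathrm iD(S)\succeq0$. Let $\Omega$ be as in (1), let $p_j\in\mathbb R^{n_j\times d}$, and put $C_{jk}=p_j^\top\Omega_{jk}p_k$. Then*
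$$|\langle C,D(S)\rangle|\le\omega\sum_j|p_j|^2_{N_{jj}}.$$

*Proof.* Since $\omega I\pm\mathrm i\Omega\succeq0$, congruence by $\operatorname{diag}(p_j)$ gives $\omega\operatorname{diag}(p_j^\top p_j)\pm\mathrm iC\succeq0$. The trace of its product with $N+\mathrm iD(S)$ is nonnegative and equals $\omega\sum_j|p_j|^2_{N_{jj}}\pm\langle C,D(S)\rangle$. ∎

## III. Problem Formulation

Agent $i$ has state $x_t^i\in\mathbb R^d$ and action $u_t^i$. Let $x_t$ and $u_t$ be the matrices with these vectors as rows. The deep states and deep actions of class $j\ge1$ are the rows of
$$\bar x_t^j=\tfrac1n(\alpha_t^j)^\top x_t,\qquad \bar u_t^j=\tfrac1n(\alpha_t^j)^\top u_t.$$
With independent standard $d$-dimensional Brownian motions $w^i$, the dynamics are
$$dx^i=\Big(Ax^i+Bu^i+\sum_{j=1}^m\big(\bar A_j(\bar x^j)^\top+\bar B_j(\bar u^j)^\top\big)\alpha^{i,j}\Big)dt+\sigma\,dw^i .$$
The cost is $J_T=c_T^f+\int_0^Tc_t\,dt$, where
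$$c_t=\tfrac1n\big(|x|_Q^2+|u|_R^2\big)+\sum_{j=1}^m\big(|\bar x^j|^2_{\bar Q_j}+|\bar u^j|^2_{\bar R_j}\big),\qquad c_T^f=\tfrac1n|x_T|^2_{Q^f}+\sum_{j=1}^m|\bar x_T^j|^2_{\bar Q_j^f}.$$
For $\lambda>0$, the risk-sensitive cost is $\tilde J_T=\lambda^{-1}\log\mathbb E\,e^{\lambda J_T}$. For $\lambda=0$, it is $\mathbb E J_T$. When $\omega=0$, this is the weakly coupled model of [1] with one sub-population and zero operating points.

Put $A_0=A$ and $A_j=A+\bar A_j$, and define $B_j,Q_j,R_j,Q_j^f$ in the same way. Let
$$\Sigma=\sigma\sigma^\top,\qquad M_j=B_jR_j^{-1}B_j^\top-\tfrac{2\lambda}{n}\Sigma .$$

**Assumption 1.** The model matrices are continuous in time. For every $j$, $Q_j\succeq0$, $Q_j^f\succ0$, $R_j\succ0$ and $M_j\succeq0$.

**Assumption 2.** $n_j\ge d$ for $j=0,\dots,m$.

The condition on $M_j$ is the semidefinite form of the risk condition in [1]. Assumption 2 is used only for lower bounds.

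### A. Information structure

Fix matrices $Y_j\succeq0$ that bound the initial state. A *scenario* consists of:

- a filtered probability space on which $w$ is a Brownian motion;
- a motion (1) with $\Omega$ progressively measurable;
- deterministic $U_0$ and $x_0$ such that $\frac1n x_0^\top U_0^j(U_0^j)^\top x_0\preceq Y_j$ for all $j$.

The motion may therefore depend on past noise and on randomness of its own.

A *centralized control* is any progressively measurable $u$ with $\mathbb E\int_0^T|u|^2dt<\infty$. A *deep-state sharing* (DSS) strategy is a family of laws
$$u_t^i=g_t^i\big(x_t^i,(\alpha_t^{i,j},\bar x_t^j)_{j=1}^m\big)$$
whose closed loop defines such a control in every scenario.

### B. Problem statement

Define
$$V^{\rm DSS}=\inf_{\text{DSS strategies}}\ \sup_{\text{scenarios}}\tilde J_T,\qquad V^{\rm C}=\sup_{\text{scenarios}}\ \inf_{\text{centralized }u}\tilde J_T .$$
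Clearly $V^{\rm C}\le V^{\rm DSS}$. In $V^{\rm C}$, the controller sees every state and is also told the probability law of the motion.

**Problem 1.** Find $V^{\rm DSS}$ and the worst-case price of information $V^{\rm DSS}-V^{\rm C}$.

**Problem 2.** For $\sigma=0$, find the *preview* value $V^{\rm P}$. It is defined like $V^{\rm C}$ but over deterministic motions only, so that the controller knows the whole path.

### C. Main challenges and contributions

The cost is not concave in the motion, and the motion lives in a group whose dimension grows with $n$. Moreover, a lower bound must cover nonlinear controls. Deterministic motions cannot provide it in general, as Section VII-B illustrates. Our contributions are as follows.

1. Under Assumptions 1 and 2, we solve Problem 1 exactly without noise, and up to $O(n^{-1/2})$ with noise (Theorem 1).
2. We show that the threshold in Assumption 2 is sharp, and that the single-feature problem is NP-hard (Proposition 1).
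3. Under Assumptions 1 and 2, we solve Problem 2 (Theorem 2).
4. For time-invariant models with $Q_j\succ0$, we treat the average cost. We also characterize stabilizability when $n_j\ge d-\operatorname{rank}B_j$ (Theorem 3).

## IV. Main Results with Deep-State Sharing

### A. Gauge transformation and deep Riccati inequality

Define
$$y_j=n^{-1/2}(U^j)^\top x,\qquad v_j=n^{-1/2}(U^j)^\top u,\qquad dW_j=(U^j)^\top dw .$$
Then $y_j=\bar x^j$ for $j\ge1$. By Lévy's theorem, the $W_j$ are independent standard Brownian matrices. Writing $y$ for the stack of the $y_j$, we have $|y|^2=|x|^2/n$ and
$$dy_j=\Big(y_jA_j^\top+v_jB_j^\top+\sum_k\Omega_{jk}y_k\Big)dt+n^{-1/2}dW_j\,\sigma^\top. \tag{3}$$
The costs become $c_t=\sum_j(|y_j|_{Q_j}^2+|v_j|^2_{R_j})$ and $c^f_T=\sum_j|y_j(T)|^2_{Q^f_j}$. Only the term in $\Omega$ couples the classes.

The *deep Riccati inequality* is the following system on $[0,T]$. Its unknowns are $C^1$ functions $S_j(t)\succ0$ and a continuous real symmetric function $N(t)$:
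$$\begin{aligned}&N+\mathrm iD(S)\succeq0,\qquad S_j(T)\preceq(Q_j^f)^{-1},\\ &\dot S_j\succeq A_jS_j+S_jA_j^\top+S_jQ_jS_j-M_j+\omega N_{jj}.\end{aligned} \tag{4}$$
For weights $\mu_j\ge0$, let $\mathcal V(\mu)$ be the infimum, subject to (4), of
$$\Phi_\mu(S)=\sum_j\Big(\langle S_j(0)^{-1},Y_j\rangle+\mu_j\int_0^T\langle S_j^{-1},\Sigma\rangle\,dt\Big).$$

This program is convex and strictly feasible. For strict feasibility, take $S_j^\circ(t)=s_0e^{\kappa(t-T)}I$ and let $N$ be a small positive multiple of $I$. Here $0<s_0\le1$, $s_0\|Q_j^f\|<1$ and $\kappa>2\|A_j\|+\|Q_j\|$ for all $j$ and $t$.

**Remark 1.** Let $P_j=S_j^{-1}$ and
$$\mathcal R_j=-\dot P_j-A_j^\top P_j-P_jA_j-Q_j+P_jM_jP_j.$$
The deep Riccati equation of [1] is $\mathcal R_j=0$. For $m=1$, eliminating $N$ turns (4) into
$$\begin{bmatrix}\mathcal R_0&\omega(P_1-P_0)\\ \omega(P_1-P_0)&\mathcal R_1\end{bmatrix}\succeq0,\qquad P_j(T)\succeq Q_j^f. \tag{5}$$
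To see this, conjugate $N+\mathrm iD(S)$ by $\operatorname{diag}(I,-\mathrm iI)$, take the real part, and use $P_0(S_0-S_1)P_1=P_1-P_0$. For the converse, take $N_{01}=0$.

### B. Gram trajectories

**Definition 2.** A *Gram trajectory* consists of deterministic matrix functions $G_j$ (absolutely continuous), $L_j,Z_j,C$ (integrable) and $\Xi_j$ (bounded), with $C$ skew-symmetric, such that almost everywhere
$$\begin{bmatrix}G_j&L_j\\L_j^\top&Z_j\end{bmatrix}\succeq0,\qquad \omega\operatorname{diag}(G_j)+\mathrm iC\succeq0, \tag{6}$$
$$\dot G_j+H_j+H_j^\top=\Xi_j\succeq0,\qquad H_j:=G_jA_j+L_jQ_j^{1/2}-\sum_kC_{jk}. \tag{7}$$
Its *rate* for the weights $\mu$ is
$$\gamma_\mu=\sum_j\big(2\varphi(\mu_j\Sigma,\Xi_j)-\langle G_j,M_j\rangle-\operatorname{Tr}Z_j\big).$$

The first of the next two lemmas says that Gram trajectories are dual to (4). The second says that they come from actual motions.

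**Lemma 2.** *Let Assumption 1 hold. For all weights $\mu$ and every $\varepsilon>0$, there is a Gram trajectory with all $G_j(t)\succ0$ such that*
$$\sum_j\Big(2\varphi(Y_j,G_j(0))-\langle G_j(T),(Q_j^f)^{-1}\rangle\Big)+\int_0^T\gamma_\mu\,dt\ge\mathcal V(\mu)-\varepsilon. \tag{8}$$

*Proof.* See Appendix A. ∎

**Lemma 3.** *Consider a Gram trajectory that either has all $G_j(t)\succ0$ or is constant in time. Suppose $r_j:=\operatorname{rank}G_j\le n_j$, and put $\eta_j=(n_j-r_j)/n$. There are a scenario and adapted processes $p_j,\zeta_j$, none depending on the control, such that*
$$p_j^\top p_j=G_j,\qquad|\zeta_j|^2\le\operatorname{Tr}Z_j,\qquad\langle p_j(0),y_j(0)\rangle=\varphi(Y_j,G_j(0)).$$
*Moreover, under every centralized control,*
$$\begin{aligned}d\langle p,y\rangle={}&\sum_j\big(\langle p_jB_j,v_j\rangle-\langle\zeta_j,y_jQ_j^{1/2}\rangle+\varphi(\eta_j\Sigma,\Xi_j)\big)dt\\&+\sum_j\langle n^{-1/2}p_j\sigma+q_j,dW_j\rangle+d\mathcal N .\end{aligned} \tag{9}$$
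*Here $p_j^\top q_j=0$, and $\mathcal N$ is an integral against compensated Poisson processes of bounded intensity. Both $q_j$ and the integrand of $\mathcal N$ are bounded by a constant times $|y|$. If all $\Xi_j=0$, the motion is deterministic.*

*Proof.* See Appendix B. ∎

### C. Solution of Problem 1

Let $\nu_j=n_j/n$ and $\underline\nu_j=(n_j-d)/n$. Let $b=\Phi_{(1,\dots,1)}(S^\circ)$, which does not depend on $n$, $\omega$ or $\lambda$.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For any solution of (4), put $\theta_j=-R_j^{-1}B_j^\top S_j^{-1}$. The DSS strategy*
$$u_t^i=\theta_0x_t^i+\sum_{j=1}^m(\theta_j-\theta_0)(\bar x_t^j)^\top\alpha_t^{i,j} \tag{10}$$
*satisfies $\tilde J_T\le\Phi_\nu(S)$ in every scenario.*

*(b) If Assumption 2 also holds, then*
$$\mathcal V(\underline\nu)\le V^{\rm C}\le V^{\rm DSS}\le\mathcal V(\nu)\le\mathcal V(\underline\nu)+2b\sqrt{d/n}. \tag{11}$$
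*If in addition $\sigma=0$, then $V^{\rm C}=V^{\rm DSS}=\mathcal V(\nu)$.*

*Proof.* (a) Let $p_j=y_jS_j^{-1}$ and $V_t=\sum_j\langle p_j,y_j\rangle$. Strategy (10) gives $v_j=-p_jB_jR_j^{-1}$. Define the martingale $X$ by
$$dX=2n^{-1/2}\sum_j\langle p_j\sigma,dW_j\rangle,\qquad d[X]=\tfrac4n\sum_j|p_j|_\Sigma^2\,dt.$$
With $C$ as in Lemma 1, the motion contributes $2\sum_{j,k}\langle S_k,C_{jk}\rangle=-\langle C,D(S)\rangle$ to the drift of $V$. Itô's formula gives
$$\begin{aligned}dV+c_t\,dt={}&\Big(\sum_j|p_j|^2_{-\dot S_j+A_jS_j+S_jA_j^\top+S_jQ_jS_j-M_j}-\langle C,D(S)\rangle\Big)dt\\&+\sum_j\nu_j\langle S_j^{-1},\Sigma\rangle dt+dX-\tfrac\lambda2d[X].\end{aligned} \tag{12}$$
The first line on the right is nonpositive by Lemma 1 and (4). Also $V_T\ge c^f_T$ and $V_0\le\sum_j\langle S_j(0)^{-1},Y_j\rangle$. Therefore
$$J_T\le\Phi_\nu(S)+X_T-\tfrac\lambda2[X]_T.$$
For $\lambda>0$, use $\mathbb E\exp(\lambda X_T-\frac{\lambda^2}2[X]_T)\le1$. For $\lambda=0$, use $\mathbb EX_T=0$.

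(b) Apply Lemma 2 with $\mu=\underline\nu$, and take the scenario of Lemma 3, for which $\eta=\underline\nu$. Fix any centralized control of finite cost.

Let $\mathbb Q$ be the Girsanov measure under which $W_j$ has the bounded drift $2\lambda n^{-1/2}p_j\sigma$. Its relative entropy is $\frac{2\lambda^2}n\int_0^T\sum_j\langle G_j,\Sigma\rangle dt$. The Gibbs variational inequality gives
$$\tilde J_T\ge\mathbb E^{\mathbb Q}J_T-\frac{2\lambda}n\int_0^T\sum_j\langle G_j,\Sigma\rangle\,dt, \tag{13}$$
which is an equality when $\lambda=0$. In particular, $v$ and $y$ are square integrable under $\mathbb Q$.

Since $p_j^\top q_j=0$, the change of measure adds exactly $\frac{2\lambda}n\sum_j\langle G_j,\Sigma\rangle$ to the drift in (9). The remaining stochastic integrals are $\mathbb Q$-martingales. Completing squares,
$$|y_j|^2_{Q_j}+|v_j|^2_{R_j}\ge2\langle\zeta_j,y_jQ_j^{1/2}\rangle-2\langle p_jB_j,v_j\rangle-\operatorname{Tr}Z_j-\langle G_j,B_jR_j^{-1}B_j^\top\rangle .$$
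Combining this with (9) and (13) yields
$$\tilde J_T\ge\mathbb E^{\mathbb Q}\big[c_T^f-2\langle p_T,y_T\rangle\big]+2\sum_j\varphi(Y_j,G_j(0))+\int_0^T\gamma_\eta\,dt. \tag{14}$$
The expression in brackets is at least $-\sum_j\langle G_j(T),(Q_j^f)^{-1}\rangle$. By (8), $\tilde J_T\ge\mathcal V(\underline\nu)-\varepsilon$. This proves the first inequality of (11), and (a) proves the third.

For the last inequality, let $S$ be feasible and put $\tau=\sqrt{d/n}$. Then $S^\tau=(1-\tau)S+\tau S^\circ$ is feasible and $S^\tau\succeq\tau S^\circ$. By convexity,
$$\Phi_\nu(S^\tau)\le\Phi_{\underline\nu}(S^\tau)+\frac{db}{n\tau}\le\Phi_{\underline\nu}(S)+\tau b+\frac{db}{n\tau}.$$
Finally, $\Phi_\mu$ does not depend on $\mu$ when $\sigma=0$. ∎

**Remark 2.** The infimum in the program need not be attained, in which case (10) is used with a near-minimizer. The gains are computed off-line from $\omega$ and the $Y_j$. No agent measures the velocity $\Omega$.

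### D. Few features

**Proposition 1.** *Let $m=1$, $\sigma=0$, $\lambda=0$ and $n_0\ge d$.*

*(a) For every $n_1<d$, there is a model satisfying Assumption 1 with $V^{\rm DSS}<\mathcal V(\nu)$.*

*(b) For $n_1=1$ and piecewise polynomial models satisfying Assumption 1, it is NP-hard to compute $V^{\rm C}$ or $V^{\rm DSS}$ to an additive accuracy that is inverse polynomial in $d$.*

*Proof.* See Appendix C. ∎

## V. Main Results with Preview

The positivity of $S_j(t)$ for $t>0$ accounts exactly for the controller's ignorance of the future motion.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\sigma=0$. Then $V^{\rm P}$ is the infimum of $\sum_j\langle S_j(0)^{-1},Y_j\rangle$ subject to (4), where the symmetric matrices $S_j(t)$ are required to be positive definite only at $t=0$.*

*Proof.* Fix a deterministic scenario with optimal cost $J^*$. By the maximum principle, the optimal control is $v_j=-p_jB_jR_j^{-1}$, where
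$$\dot p_j=-p_jA_j-y_jQ_j+\sum_k\Omega_{jk}p_k,\qquad p_j(T)=y_j(T)Q_j^f .$$
Differentiating $\langle p,y\rangle$ shows that
$$J^*=\langle p(0),y(0)\rangle=\sum_j\Big(|p_j(T)|^2_{(Q_j^f)^{-1}}+\int_0^T\big(|y_j|^2_{Q_j}+|p_j|^2_{M_j}\big)dt\Big).$$
Lemma 1 does not require $S_j\succ0$. Together with (4), it gives
$$\frac d{dt}\sum_j|p_j|^2_{S_j}\ge\sum_j\big(|p_jS_j-y_j|^2_{Q_j}-|y_j|^2_{Q_j}-|p_j|^2_{M_j}\big).$$
Integration yields $\sum_j|p_j(0)|^2_{S_j(0)}\le J^*$. Hence
$$J^*\le2\langle p(0),y(0)\rangle-\sum_j|p_j(0)|^2_{S_j(0)}\le\sum_j\langle S_j(0)^{-1},Y_j\rangle .$$

For the converse, repeat Appendix A on the enlarged domain. The functional $\ell_j$ there is now nonnegative whenever $S_j(0)\succ0$, so its representing measure is concentrated at $t=0$. The resulting Gram trajectories have $\Xi_j=0$. Lemma 3 then gives deterministic motions, and (14) gives the matching lower bound. ∎

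## VI. Infinite-Horizon Cost Function

Let the model be time-invariant, with $Q_j\succ0$, $R_j\succ0$, $M_j\succeq0$ and no terminal cost. Define $V_\infty^{\rm C}$ and $V_\infty^{\rm DSS}$ using the cost $\limsup_{T\to\infty}\tilde J_T/T$. The algebraic form of (4) is
$$S_j\succ0,\qquad N+\mathrm iD(S)\succeq0,\qquad A_jS_j+S_jA_j^\top+S_jQ_jS_j-M_j+\omega N_{jj}\preceq0. \tag{15}$$
Let $\mathcal V_\infty(\mu)$ be the infimum of $\sum_j\mu_j\langle S_j^{-1},\Sigma\rangle$ subject to (15). By Schur complements, this is a finite semidefinite program.

Call $\omega$ *subcritical* if (15) has a solution with the last inequality strict for all $j$. Since $N_{jj}\succeq0$, the subcritical speeds form an interval $[0,\omega_c)$, where $0\le\omega_c\le\infty$.

**Theorem 3.** *Consider the time-invariant model above.*

*(a) If $\omega<\omega_c$ and Assumption 2 holds, then*
$$\mathcal V_\infty(\underline\nu)\le V^{\rm C}_\infty\le V_\infty^{\rm DSS}\le\mathcal V_\infty(\nu).$$

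*(b) If $\lambda=0$ and $\omega<\omega_c$, a stationary strategy (10) keeps $\mathbb E|x_t|^2$ bounded uniformly over all scenarios. It makes $\mathbb E|x_t|^2$ decay exponentially when $\sigma=0$.*

*(c) If $\lambda=0$, $\omega\ge\omega_c$ and $n_j\ge d-\operatorname{rank}B_j$ for all $j$, there is a scenario in which every centralized control satisfies*
$$\mathbb E|x_t|^2\ge\kappa_0+\kappa_1t\qquad\text{for all }t.$$
*The constants are nonnegative, with $\kappa_0>0$ if all $Y_j\succ0$, and $\kappa_1>0$ if $\Sigma\succ0$.*

*Proof.* The upper bound in (a) follows from (12) with constant $S$. So does (b), by Gronwall's inequality, because $c_t$ dominates a positive multiple of $V_t$.

For the lower bound in (a), carry out Step 1 of Appendix A with constant matrices. We obtain constant multipliers satisfying (6) such that
$$\mathcal V_\infty(\underline\nu)=\inf_{S_j\succ0}\sum_j\big(\underline\nu_j\langle S_j^{-1},\Sigma\rangle+\langle S_j,H_j+H_j^\top\rangle-\langle G_j,M_j\rangle-\operatorname{Tr}Z_j\big).$$
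Finiteness forces $\Xi_j:=H_j+H_j^\top\succeq0$. This is a constant Gram trajectory, and (17) gives $\gamma_{\underline\nu}\ge\mathcal V_\infty(\underline\nu)$. Lemma 3 applies with $\eta\ge\underline\nu$, so (14) gives
$$\tilde J_T\ge T\,\mathcal V_\infty(\underline\nu)-2\,\mathbb E^{\mathbb Q}\langle p_T,y_T\rangle .$$
The measures $\mathbb Q$ for different horizons are consistent. If the average cost is finite, (13) and $Q_j\succ0$ imply $\int_0^T\mathbb E^{\mathbb Q}|y_t|^2dt=O(T)$. Hence $\mathbb E^{\mathbb Q}|y_T|^2$ is bounded along some sequence $T\to\infty$. Since $|p_T|$ is constant, (a) follows.

For (c), note that no pair $(S,N)$ makes all of
$$M_j-A_jS_j-S_jA_j^\top-\omega N_{jj},\qquad N+\mathrm iD(S),\qquad S_j$$
positive definite. Otherwise $(\varepsilon S,\varepsilon N)$ would satisfy (15) strictly for small $\varepsilon$.

By separation, there are positive semidefinite $G_j$, $X+\mathrm iC$ and $\Xi_j$, not all zero, whose total pairing with these three expressions is nonpositive for all $(S,N)$. Comparing coefficients, with $L_j=Z_j=0$, gives
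$$X=\omega\operatorname{diag}(G_j),\qquad\Xi_j=H_j+H_j^\top,\qquad G_jB_j=0. \tag{16}$$
Some $G_j$ is nonzero, since otherwise all the multipliers vanish.

Now $\operatorname{rank}G_j\le d-\operatorname{rank}B_j\le n_j$, so Lemma 3 applies. It gives $p_jB_j=0$ and $\zeta_j=0$, and the control disappears from the drift in (9). That drift is deterministic and nonnegative. The martingale part has variance at least $\frac tn\sum_j\langle G_j,\Sigma\rangle$, because $p_j^\top q_j=0$. By Cauchy–Schwarz,
$$\Big(\sum_j\operatorname{Tr}G_j\Big)\mathbb E|y_t|^2\ge\mathbb E\langle p_t,y_t\rangle^2\ge\Big(\sum_j\varphi(Y_j,G_j)\Big)^2+\frac tn\sum_j\langle G_j,\Sigma\rangle .\qquad∎$$

## VII. Examples

### A. A supply chain with shifting shares

Take the distributors of [1], with the supplier's level and the operating points set to zero. Then $d=m=n_1=1$ and
$$A=2,\qquad B=\sigma=Q=1,\qquad R=0.1,\qquad \bar Q_1=0.5,$$
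with no other coupling. Let $\lambda=0$, so that $M_j=10$. Taking $P_0=P_1$ large shows that every speed is subcritical.

Put $\pi_j=10P_j-2$, $\beta_0=\sqrt{14}$ and $\beta_1=\sqrt{19}$. The algebraic form of (5) is
$$\pi_j\ge\beta_j,\qquad(\pi_0^2-\beta_0^2)(\pi_1^2-\beta_1^2)\ge\omega^2(\pi_1-\pi_0)^2 .$$
By the identity
$$(\pi_1-\pi_0)^2=(1-\pi_0^2/\beta_1^2)(\pi_1^2-\beta_1^2)+(\beta_1-\pi_0\pi_1/\beta_1)^2,$$
the smallest feasible $\pi_0$ is attained at
$$\pi_0=\beta_1\sqrt{\frac{\beta_0^2+\omega^2}{\beta_1^2+\omega^2}},\qquad\pi_1=\frac{\beta_1^2}{\pi_0}.$$
By Theorem 3(a), both worst-case average costs equal $(2+\pi_0)/10+O(1/n)$. The gains are $\theta_j=-(2+\pi_j)$. As $\omega$ grows, the local closed-loop pole $-\pi_0$ moves from its static value $-\beta_0$ to the static pole $-\beta_1$ of the deep state.

### B. A finite critical speed

Let $n\ge2$, $m=n_1=1$, $\sigma=0$, $\lambda=0$, $Y_j=Q_j=I$, $R_j=1$, and
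$$A_0=\begin{bmatrix}1&1\\0&0\end{bmatrix},\quad B_0=e_2,\qquad A_1=\begin{bmatrix}0&0\\-1&2\end{bmatrix},\quad B_1=e_1 .$$
Both pairs are controllable. The conditions $G_jB_j=0$ and (6) force
$$G_0=g_0e_1e_1^\top,\quad G_1=g_1e_2e_2^\top,\quad C_{01}=c\,e_1e_2^\top,\quad C_{jj}=0,\quad c^2\le\omega^2g_0g_1.$$
The off-diagonal entries in (7) then force $c=g_0=g_1$. So (6) and (16) have a nonzero solution exactly when $\omega\ge1$. By the proof of Theorem 3, $\omega_c=1$. Below this speed a stationary DSS strategy stabilizes the team. From this speed on, some random motion prevents mean-square stabilization by every centralized control.

Preview removes the obstruction. If a deterministic motion made (3) uncontrollable on an interval, there would be a nonzero solution of
$$\dot p_j=-p_jA_j+\sum_k\Omega_{jk}p_k,\qquad p_jB_j=0.$$
Its Gram matrices would satisfy (7) with $L_j=\Xi_j=0$. This gives $g_0=g_1$, $\dot g_0=-2g_0$ and $\dot g_1=-4g_1$, a contradiction. Thus, at any speed, a centralized controller that knows the path can steer all states to zero.

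## VIII. Conclusions

When the influence factors move, the deep Riccati equations are replaced by one convex inequality in which the speed couples the classes. Under the multiplicity conditions above, this inequality determines the noise-free worst-case cost, the value of preview and the critical speed. It also shows that linear deep-state sharing matches centralized control in the worst case, exactly without noise and, over a finite horizon, up to $O(n^{-1/2})$ with noise.

We have not treated coupling between different features or sub-populations. For small multiplicities, the guarantee of Theorem 1(a) still holds but need not be tight, and we do not know whether deep-state sharing remains minimax optimal.

## References

[1] J. Arabneydi and A. G. Aghdam, "Deep structured teams with linear quadratic model: Partial equivariance and gauge transformation," arXiv preprint, 2019.

[2] J. Arabneydi and A. Mahajan, "Linear quadratic mean field teams: Optimal and approximately optimal decentralized solutions," arXiv:1609.00056, 2016.

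[3] S. Gao and A. Mahajan, "Optimal control of network-coupled subsystems: Spectral decomposition and low-dimensional solutions," arXiv:2009.12367, 2020.

[4] A. Eichler, C. Hoffmann, and H. Werner, "Robust control of decomposable LPV systems," *Automatica*, vol. 50, pp. 3239–3245, 2014.

[5] F. Wu, X. H. Yang, A. Packard, and G. Becker, "Induced $L_2$-norm control for LPV systems with bounded parameter variation rates," *Int. J. Robust Nonlinear Control*, vol. 6, 1996.

[6] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[7] K. Poolla and A. Tikku, "Robust performance against time-varying structured perturbations," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[8] A. V. Savkin and I. R. Petersen, "Minimax optimal control of uncertain systems with structured uncertainty," *Int. J. Robust Nonlinear Control*, vol. 5, 1995.

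[9] H. Barnum, M. Saks, and M. Szegedy, "Quantum query complexity and semi-definite programming," in *Proc. IEEE Conf. Computational Complexity*, 2003.

[10] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[11] B. Bamieh, "Linear-quadratic problems in systems and controls via covariance representations and linear-conic duality: Finite-horizon case," arXiv:2401.01422, 2024.

[12] J.-M. Bismut, "Conjugate convex functions in optimal stochastic control," *J. Math. Anal. Appl.*, vol. 44, 1973.

[13] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.

[14] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theor. Comput. Sci.*, vol. 1, 1976.

## Appendix A: Proof of Lemma 2

We use the Lagrange duality theorem [13, §8.6]. Consider a convex program on a convex domain, with a convex constraint taking values in an ordered normed space. If the value is finite and some point satisfies the constraint in the interior of the cone, then the value equals the infimum of the Lagrangian for some nonnegative continuous multiplier.

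We also use the standard bound
$$\inf_{S\succ0}\big(\langle S^{-1},X\rangle+\langle S,Y\rangle\big)\le2\varphi(X,Y),\qquad X,Y\succeq0. \tag{17}$$
For $X,Y\succ0$, take $S=Y^{-1/2}(Y^{1/2}XY^{1/2})^{1/2}Y^{-1/2}$. The general case follows by monotonicity and continuity.

*Step 1: Multipliers.* Write the differential constraint in (4) as
$$\begin{bmatrix}\dot S_j-A_jS_j-S_jA_j^\top+M_j-\omega N_{jj}&-S_jQ_j^{1/2}\\-Q_j^{1/2}S_j&I\end{bmatrix}\succeq0 .$$
The constraints take values in spaces of continuous functions and are strictly feasible. Hence there are positive semidefinite matrix measures $\left[\begin{smallmatrix}G_j&L_j\\L_j^\top&Z_j\end{smallmatrix}\right]$ for this constraint and $X+\mathrm iC$ for $N+\mathrm iD(S)\succeq0$. There are also matrices $\Gamma_j\succeq0$ for the terminal constraints.

Since $N$ is free, $X=\omega\operatorname{diag}(G_j)$. So (6) holds for the measures. By (2),
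$$\mathcal V(\mu)=\inf_{S_j\succ0}\Big(\Phi_\mu(S)+\sum_j\ell_j(S_j)\Big)-c^*, \tag{18}$$
where $H_j$ is the measure defined as in (7), and
$$\ell_j(S)=\langle\Gamma_j,S(T)\rangle-\int\langle\dot S,G_j(dt)\rangle+2\int\langle S,H_j(dt)\rangle,$$
$$c^*=\sum_j\Big(\langle\Gamma_j,(Q_j^f)^{-1}\rangle+\int\langle M_j,G_j(dt)\rangle+\operatorname{Tr}Z_j([0,T])\Big).$$

*Step 2: Densities.* Scaling up $S_j$ in (18) shows that $\ell_j\ge0$ on positive definite functions. Thus $\ell_j(S)=\int\langle S,\Xi_j(dt)\rangle$ for a positive semidefinite measure $\Xi_j$ on $[0,T]$.

Put $\chi_j=\Xi_j-H_j-H_j^\top$. Constant test functions give $\Gamma_j=\chi_j([0,T])$. Fubini's theorem then gives, for every $C^1$ function $S$,
$$\int\langle\dot S,G_j(dt)\rangle=\int_0^T\langle\dot S(t),\chi_j([0,t])\rangle\,dt.$$
Hence $G_j$ has the bounded right-continuous density $G_j(t)=\chi_j([0,t])\succeq0$, with $G_j(T)=\Gamma_j$.

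By (6), $L_j$ and $C$ also have densities, and (6) holds for the densities almost everywhere. It follows that $G_j(0)=\Xi_j(\{0\})$. Discarding the singular part of $Z_j$ can only decrease $c^*$.

*Step 3: The value.* Let $\mathcal K_\delta=\{S:\delta I\preceq S\preceq\delta^{-1}I\}$. Every Borel function into $\mathcal K_\delta$ is a limit of $C^1$ functions into $\mathcal K_\delta$, almost everywhere for the sum of Lebesgue measure, $\operatorname{Tr}\Xi_j$ and the unit mass at $0$. By bounded convergence, such Borel functions may be used to bound the infimum in (18).

Take $S_j=\delta I$ on a Lebesgue-null set carrying the singular part of $\Xi_j$ in $(0,T]$. At $t=0$ and at all other times, take a measurable pointwise minimizer in $\mathcal K_\delta$. Letting $\delta\to0$, dominated convergence and (17) give
$$\mathcal V(\mu)\le2\sum_j\Big(\varphi(Y_j,G_j(0))+\int_0^T\varphi(\mu_j\Sigma,\Xi_j^{\rm ac})\,dt\Big)-c^*, \tag{19}$$
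where $\Xi_j^{\rm ac}$ is the density of the absolutely continuous part of $\Xi_j$.

*Step 4: Smoothing.* Drop the index $j$. Let $\dot\Psi=-A^\top\Psi$ with $\Psi(0)=I$, and define
$$\Theta(t)=\int_{[0,\min(t,T)]}\Psi^{-1}\,\Xi(ds)\,\Psi^{-\top},\qquad\Theta^\delta(t)=\delta I+\frac1\delta\int_t^{t+\delta}\Theta(s)\,ds,$$
$$G^\delta=G+\Psi(\Theta^\delta-\Theta)\Psi^\top,\qquad\Xi^\delta=\Psi\dot\Theta^\delta\Psi^\top .$$
Since $\Theta$ is nondecreasing, $G^\delta\succeq G+\delta\Psi\Psi^\top\succ0$, and $\Xi^\delta$ is bounded and positive semidefinite.

The function $G^\delta$ is absolutely continuous and satisfies (7) with $\Xi^\delta$ and the same $L$ and $C$. Increasing $G$ preserves (6), so we have a Gram trajectory.

As $\delta\to0$, $G^\delta\to G$ boundedly at every $t\in[0,T]$, and $\Xi^\delta\to\Xi^{\rm ac}$ almost everywhere. Fatou's lemma and (19) give (8) for small $\delta$. ∎

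## Appendix B: Proof of Lemma 3

*Step 1: Factorization.* Write $G_j=F_j^\top F_j$, with $F_j\in\mathbb R^{r_j\times d}$ of full row rank. Take $F_j=G_j^{1/2}$ in the positive definite case and $F_j$ constant otherwise. Let $\Pi_j=F_j^+F_j$, the projection onto the range of $G_j$.

By (6), $L_j=\Pi_jL_j$ and $C_{jk}=\Pi_jC_{jk}\Pi_k$, so $H_j=\Pi_jH_j$. If $G_j\xi=0$, then (7) gives $\xi^\top\Xi_j\xi=0$. Hence $\Xi_j\xi=0$, and then $H_j\xi=0$. Thus $H_j=H_j\Pi_j$ and $\Xi_j=\Xi_j\Pi_j$.

Define
$$K_j=-\big((F_j^+)^\top H_j+\dot F_j\big)F_j^+,\qquad\Lambda_j=(F_j^+)^\top\Xi_jF_j^+ .$$
Equation (7) gives $K_j+K_j^\top=-\Lambda_j$.

*Step 2: Random frames.* We construct $E_j(t)\in\mathbb R^{n_j\times r_j}$ with orthonormal columns and drift $E_jK_j$. Start from any deterministic $E_j(0)$ with orthonormal columns and from $U_0=I$. The motion is given by (1) with
$$\Omega_{jk}=E_j(F_j^+)^\top C_{jk}F_k^+E_k^\top. \tag{20}$$

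If $n_j=r_j$, write $\Lambda_j=4\sum_l\rho_la_la_l^\top$ with unit vectors $a_l(t)$ and $\rho_l(t)\ge0$. At the jumps of an independent Poisson process of intensity $\rho_l$, multiply $E_j$ on the right by the reflection $I-2a_la_l^\top$. Between jumps, let $\dot E_j=E_j(K_j+\Lambda_j/2)$. The matrix $K_j+\Lambda_j/2$ is skew-symmetric, so $E_j$ stays orthogonal. The jumps have compensator $-E_j\Lambda_j\,dt/2$, so the drift is $E_jK_j$.

If $n_j>r_j$, use polar decomposition to choose a measurable orthogonal $O_j(t)$ with $\operatorname{Tr}(\sigma O_j\Xi_j^{1/2})=\varphi(\Sigma,\Xi_j)$. Let
$$dE_j=E_jK_j\,dt+(n_j-r_j)^{-1/2}(I-E_jE_j^\top)\,dW_j\,O_j\Xi_j^{1/2}F_j^+. \tag{21}$$

The joint equations for $(E,U)$, driven by $w$, are polynomial in the state, so they have a unique local strong solution. Since (20) is skew-symmetric, $U$ stays orthogonal. In (21), Itô's formula shows that $\Delta=E_j^\top E_j-I$ has drift
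$$K_j^\top\Delta+\Delta K_j+\frac{\operatorname{Tr}(\Delta^2)}{n_j-r_j}\Lambda_j .$$
Its diffusion terms contain the factor $E_j^\top(I-E_jE_j^\top)=-\Delta E_j^\top$. By uniqueness, $\Delta\equiv0$. The solution is therefore bounded and global.

By (6), the skew-symmetric matrix $\tilde C$ with blocks $(F_j^+)^\top C_{jk}F_k^+$ satisfies $\omega I+\mathrm i\tilde C\succeq0$. The spectrum of $\mathrm i\tilde C$ is symmetric about zero. Hence $\|\Omega\|\le\|\tilde C\|\le\omega$.

*Step 3: The costate.* Put $p_j=E_jF_j$ and $\zeta_j=E_j(F_j^+)^\top L_j$. Then $p_j^\top p_j=G_j$, and (6) gives $|\zeta_j|^2=\operatorname{Tr}(L_j^\top G_j^+L_j)\le\operatorname{Tr}Z_j$. The drift of $p_j$ is
$$E_j(K_jF_j+\dot F_j)=-E_j(F_j^+)^\top H_j=-p_jA_j-\zeta_jQ_j^{1/2}+\sum_k\Omega_{jk}p_k .$$

Apply Itô's product rule with (3). The terms in $A_j$ cancel, and those in $\Omega$ cancel by skew-symmetry. For $n_j>r_j$, the covariation of $p_j$ and $y_j$ contributes
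$$\sqrt{\eta_j}\,\operatorname{Tr}(\sigma O_j\Xi_j^{1/2})\,dt=\varphi(\eta_j\Sigma,\Xi_j)\,dt,$$
and
$$q_j=(n_j-r_j)^{-1/2}(I-E_jE_j^\top)\,y_j\,\Xi_j^{1/2}O_j^\top .$$
For $n_j=r_j$, both of these terms are zero, and the compensated jumps form $\mathcal N$. This proves (9).

Finally, set $y_j(0)=E_j(0)O_j'Y_j^{1/2}$, where $O_j'\in\mathbb R^{r_j\times d}$ has orthonormal rows and maximizes $\operatorname{Tr}(F_j^\top O_j'Y_j^{1/2})$. The maximum is $\varphi(Y_j,G_j(0))$, and $y_j(0)^\top y_j(0)\preceq Y_j$. If all $\Xi_j=0$, the frames have neither jumps nor diffusion. ∎

## Appendix C: Proof of Proposition 1

In both parts $B_j=0$, $Q_j=0$ and $R_j=I$. The zero control is then optimal, and $V^{\rm C}=V^{\rm DSS}$ is the largest terminal cost over deterministic scenarios.

(a) Let $A_j=0$, $Q_0^f=I$, $Q_1^f=2I$, $Y_0=I$, $Y_1=0$ and $\omega T=\pi/2$. The cost is $|y(T)|^2+|y_1(T)|^2$, and $\|y(t)\|\le1$ throughout. For $n_1\le d$, its maximum is $d+n_1$, attained by a quarter turn. The program does not depend on the multiplicities when $\sigma=0$, so Theorem 1 with $n_1=d$ shows that its value is $2d$.

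(b) Let $\mathcal L$ be the Laplacian of a simple graph on $k$ vertices. Its maximum cut has size
$$\mathrm{MC}=\tfrac14\max_{z\in[-1,1]^k}z^\top\mathcal Lz,$$
which is NP-hard to compute [14].

Take $d=k+1$ with basis $e_0,\dots,e_k$, and set $n=d+1$, $T=2k$ and $\omega=1/(100k^3)$. Let $\psi(t)=\frac{15}{16}t^2(2-t)^2$ on $[0,2]$ and zero elsewhere, and put $\psi_l(t)=\psi(t-2l+2)$. These functions are $C^1$, take values in $[0,1]$, have integral one and do not overlap. Set
$$A_0=0,\qquad A_1=-\sum_{l=1}^k\dot\psi_l\,e_le_0^\top,\qquad Y_0=e_0e_0^\top,\qquad Y_1=0,$$
$$Q_0^f=\tfrac{\omega^2}{10}I,\qquad Q_1^f=Q_0^f+\operatorname{diag}(0,\mathcal L).$$
The transition matrix of $A_1$ from time $s$ to time $t$ is $I+\sum_l(\psi_l(s)-\psi_l(t))e_le_0^\top$, which has norm at most $3$.

Let $\delta=\omega T\le1/50$ and $a_j=\sup_t|y_j(t)|$. Since $\Omega_{11}=0$ and $\Omega_{00}$ generates rotations, variation of constants gives $a_1\le3\delta a_0$ and $a_0\le1+\delta a_1$. Hence $a_0\le3/2$ and $a_1\le5\delta$.

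It follows that $y_0(t)$ is within $5\delta^2$ of $\xi(t)e_0^\top$, where $\dot\xi=\Omega_{00}\xi$ and $|\xi|\le1$. So the last $k$ coordinates of $y_1(T)$ are within $15\delta^3$ of $\omega z$, where
$$z_l=\omega^{-1}\int_0^T\psi_l\,\Omega_{10}\,\xi\,dt\in[-1,1].$$
Every $z\in[-1,1]^k$ occurs: take $|\xi|=1$, $\Omega_{00}=0$ and $\Omega_{10}=\omega z_l\xi^\top$ on the $l$-th interval.

Since $\|\mathcal L\|\le k$ and $15\delta^3/\omega=0.012/k^3$, the Laplacian term of the cost differs from $\omega^2z^\top\mathcal Lz$ by at most $0.03\,\omega^2$. The remaining terminal cost is at most $0.3\,\omega^2$. Therefore $|V^{\rm C}/\omega^2-4\,\mathrm{MC}|<1$, and knowing $V^{\rm C}$ to within $\omega^2$ determines $\mathrm{MC}$. ∎
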